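\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ite}[2]{#1^{\circ #2}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Reliability and Speed of Predictive Feedback Chaos Control\\ on Polynomial Julia Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
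\maketitle

\begin{abstract}
Predictive feedback control stabilizes periodic orbits of a chaotic map without knowing where they are. Local stability, however, says neither whether the controlled trajectory finds such an orbit nor how long the search takes. Here we answer both questions in the limit of large period $p$ for every complex polynomial of degree $d\geq2$, with the initial condition drawn from the equilibrium measure of the Julia set. For a real control parameter of either sign, below an explicit bound that is exponentially small in $p$, the trajectory converges to a formerly unstable point of exact period $p$ with probability tending to one. Up to affine conjugacy the only exception is $z^d$ with a positive parameter, where this probability is zero. For any prescribed reliability below one, adapting the parameter yields a bound on the number of control steps that is independent of $p$, together with optimal asymptotic convergence speed. No hyperbolicity is assumed. The proof combines a length--area estimate for entire vector fields with a zero--one law for the directions in which trajectories escape.
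\end{abstract}

\section{Introduction}

Unstable periodic orbits are dense in many chaotic sets, and feedback can turn some of them into attractors. This is the aim of chaos control, which goes back to Ott, Grebogi, and Yorke~\cite{OGY}. Their method needs the position of the target orbit, whereas predictive feedback control (PFC) \cite{SVL,Polyak} does not. In the form studied here, PFC replaces the $p$-th iterate of a map $f$ by $(1-\mu)\id+\mu\ite{f}{p}$, where $\mu$ is the control parameter. The same transformation is used to detect periodic orbits numerically, where it is valued for the large basins of attraction seen in simulations \cite{SD,CD}.

Bick, Timme, and Kolodziejski~\cite{BTK} showed how to adapt $\mu$ near a stabilized orbit so as to optimize the convergence speed. They also formulated the global problem: if control is switched on at a random point of the chaotic set, how likely is the trajectory to converge? By passing to the complex plane they computed this reliability for the map $4x(1-x)$ and $p=1$. It equals one or two thirds, depending on the sign of $\mu$. They further asked for a priori estimates of the control parameter, and for a rigorous way to separate the target period from its divisors.

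Global convergence is well understood for interval maps \cite{Hillam,LF}, where small steps lead to the neighboring fixed point. In the plane there is no such order. A trajectory may pass between the stabilized points and diverge, or fall into an attracting orbit of low period. For a complex polynomial, PFC is Euler's method for a polynomial vector field. The phase portraits of such fields are classified \cite{DES,BD,KR} and have been related to discrete dynamics~\cite{BuffTan}. These results treat a fixed degree, while the degree in our problem is $d^p$. They do not say which fixed point is reached from a typical point of the chaotic set, or when. Later work on the speed of PFC at high periods~\cite{Stalling} modifies the method, and its analysis is local.

Here we solve the global problem at large periods for all polynomials of degree $d\geq2$, with initial conditions distributed according to the equilibrium measure. For sufficiently small real $\mu$ of either sign, the probability of converging to a repelling point of exact period $p$ tends to one as $p\to\infty$. The only exception is a map conjugate to $z^d$ with $\mu>0$, in which case no repelling point is stabilized at all. So the only obstruction to global reliability is a local one, and no extra mechanism is needed to avoid the divisors of $p$. Moreover, if $\mu$ is adapted to the derivative of $\ite fp$ at the initial condition, any fixed reliability below one is reached in a number of control steps that does not grow with~$p$. The Julia set may be disconnected and may contain critical or neutral periodic points.

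The proof magnifies the controlled map around the initial condition. In the limit we obtain a random entire vector field, built from the leaf parametrizations of Lyubich and Minsky~\cite{LM}. Langley~\cite{Langley} adapted the Gross star theorem to show that escape to infinity in finite time is rare for entire fields. Our difficulty is escape in infinite time, which need not be rare. We show that, as the field is rotated, the directions that admit an escaping trajectory do not have full measure. Unless the Julia set lies in a line or a circle, a zero--one law then forces them to have measure zero. This law rests on a rigidity theorem of Eremenko and van Strien~\cite{EvS}.

Section~2 fixes the notation and recalls the results we use. We construct the limit field in Section~3 and study its trajectories in Section~4. Section~5 contains the adaptation method and the main theorem. The logistic family serves as an example in Section~6, and a discussion follows.

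\section{Preliminaries}

Throughout, $f$ is a complex polynomial of degree $d\geq2$ with Julia set $J$. For a period $p$ put $X_p=\ite fp-\id$. The controlled system is
\begin{equation}\label{eq:PFC}
z_{k+1}=g_{\mu_k}(z_k),\qquad g_\mu=\id+\mu X_p .
\end{equation}
One application of $g_\mu$ is a \emph{control step}. Real $\mu$ gives the method of~\cite{BTK} with the matrices $\pm\id$, and complex $\mu$ corresponds to a rotation matrix. We call $u=\mu/|\mu|$ the \emph{direction} of the control. It lies in the unit circle $\T$, on which $|S|$ denotes the length of a set $S$. Area measure is written $\ud A$, and $B(z,r)$ is an open disc.

A fixed point $z^*$ of $\ite fp$ with multiplier $\lambda\neq1$ has multiplier $1+\mu(\lambda-1)$ for $g_\mu$. The optimal asymptotic convergence speed over real parameters is therefore
\[
\lambda_\infty(z^*)=\min_{\mu\in\R}|1+\mu(\lambda-1)|=\frac{|\im\lambda|}{|\lambda-1|},
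\]
attained at $\mu=-\re\big(1/(\lambda-1)\big)$.

We use the following standard facts~\cite{Milnor}. The set $J$ is perfect. Repelling periodic points are dense in $J$, and so are the iterated preimages of any point of $J$. Only finitely many cycles are not repelling. Every nonempty relatively open subset of $J$ is mapped onto $J$ by all high iterates.

The initial condition is distributed according to the \emph{equilibrium measure} $m$ of $J$, which is also the measure of maximal entropy. For $4x(1-x)$ it is the arcsine distribution used in~\cite{BTK}.

\begin{prop}[\cite{Brolin,DS,Przytycki}]\label{prop:m}
The measure $m$ is invariant and mixing, and its support is $J$. If $y$ has distribution $m$, then so has a preimage of $y$ chosen uniformly, counting multiplicity. There is $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:holder}
\sup_{x\in\C}\int|x-w|^{-\gamma}\,\ud m(w)<\infty .
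\end{equation}
The Lyapunov exponent $\chi=\int\log|f'|\,\ud m$ is finite and satisfies $\chi\geq\log d$, with equality if $J$ is connected.
\end{prop}

The bound~\eqref{eq:holder} is a consequence of the H\"older continuity of the Green function. In particular, $m$ has no atoms. The \emph{reliability} $\varphi_p(\mu)$ is the $m$-measure of the set of initial conditions whose orbit under $g_\mu$ converges to a point that has exact period $p$ for $f$, is repelling for $f$, and is attracting for $g_\mu$.

A repelling point $q$ of period $s$ and multiplier $\lambda$ has a \emph{Poincar\'e function}. This is the entire function $P$ with $P(0)=q$, $P'(0)=1$, and $P(\lambda\zeta)=\ite fs(P(\zeta))$.

\begin{prop}[\cite{EvS,Ritt}]\label{prop:rigid}
Suppose that $J$ lies in no line or circle. Then no nonempty relatively open subset of $J$ lies in a smooth curve, and no Poincar\'e function of $f$ is periodic.
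\end{prop}

The transformation $f\mapsto g_\mu$ commutes with affine conjugacy. If $J$ lies in a line, we may thus assume $J\subset\R$, and then $f$ has real coefficients. If $J$ lies in a circle, we may assume $J\subset\T$. Then $|f|=1$ on $\T$ by analyticity, so $f$ is a polynomial Blaschke product and is conjugate to $z^d$.

\begin{defn}\label{def:adm}
A direction $u\in\T$ is \emph{admissible} for $f$ if
\begin{itemize}
\item[(a)] $J$ lies in no line or circle, or
\item[(b)] $J$ lies in a line and $u=\pm1$, or
\item[(c)] $f$ is affinely conjugate to $z^d$ and $\re u<0$.
\end{itemize}
\end{defn}

Thus $u=-1$ is always admissible, and so is $u=1$ unless $f$ is conjugate to $z^d$.

\section{Rescaling the Controlled Map}

Suppose that $\Lambda=(\ite fp)'(z_0)\neq0$. Substituting $z_k=z_0+\zeta_k/\Lambda$ and $\mu_k=uh_k/|\Lambda|$ turns~\eqref{eq:PFC} into
\begin{equation}\label{eq:euler}
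\zeta_{k+1}=\zeta_k+h_kV_p(\zeta_k),\qquad \zeta_0=0,\qquad
V_p(\zeta)=u\,\frac{\Lambda}{|\Lambda|}\,X_p\Big(z_0+\frac\zeta\Lambda\Big).
\end{equation}
We regard $V_p$ as a random element of the space $\Oo$ of entire functions. With locally uniform convergence, $\Oo$ is a Polish space. In this section we study the distribution of $V_p$ for large $p$.

\subsection{The limit function}

Let $\Omega$ be the set of backward orbits $\omega=(y_0,y_1,\dots)$ in $J$, so that $f(y_{k+1})=y_k$. Let $\Pp$ be the distribution for which $y_0$ has distribution $m$ and each $y_{k+1}$ is a uniformly chosen preimage of $y_k$. The shift $\sigma\omega=(y_1,y_2,\dots)$ is the inverse of the natural extension of $(f,m)$. It is therefore invertible, measure preserving, and mixing. Since $y_p$ has distribution $m$, we may take $z_0=y_p$. With
\[
\Lambda_p=(\ite fp)'(y_p)=f'(y_1)\cdots f'(y_p),\qquad \theta_p=\frac{\Lambda_p}{|\Lambda_p|},\qquad L_p(\zeta)=\ite fp\Big(y_p+\frac{\zeta}{\Lambda_p}\Big)
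\]
we then have
\begin{equation}\label{eq:Vp}
V_p(\zeta)=u\theta_p\big(L_p(\zeta)-y_p-\zeta/\Lambda_p\big).
\end{equation}
The limit of $L_p$ is the affine parametrization of a leaf in the sense of~\cite{LM}. We include a proof of its existence because we need a growth bound.

\begin{lem}\label{lem:leaf}
For almost every $\omega$, the functions $L_p$ converge in $\Oo$ to a transcendental function $L_\omega$ of finite order with $L_\omega(0)=y_0$ and $L_\omega'(0)=1$. For all $k$,
\begin{equation}\label{eq:func}
L_\omega(\zeta)=\ite fk\big(L_{\sigma^k\omega}(\zeta/\Lambda_k)\big).
\end{equation}
\end{lem}

\begin{proof}
By the ergodic theorem, $\log|\Lambda_p|=p\chi+o(p)$ almost surely. Write $L_p=L_{p-1}\circ Q_p$ with
\[
Q_p(\zeta)=\Lambda_{p-1}\big(f(y_p+\zeta/\Lambda_p)-y_{p-1}\big).
\]
Taylor's formula gives $|Q_p(\zeta)-\zeta|\leq C|\Lambda_{p-1}||\Lambda_p|^{-2}|\zeta|^2$ for $|\zeta|\leq|\Lambda_p|$. By this and Cauchy's estimate, for large $p$ both $|Q_p-\id|$ and $|Q_p'-1|$ are at most $e^{-p\chi/3}$ on $B(0,e^{p\chi/4}+1)$. These bounds are summable. Hence, for large $k$, the compositions $Q_{k+1}\circ\cdots\circ Q_p$ converge uniformly on $B(0,e^{k\chi/4})$ as $p\to\infty$ and move points by less than one. So $L_p$ converges on this disc, and there
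\[
|L_\omega|\leq\max_{|z-y_k|\leq1}|\ite fk(z)|\leq\exp(Cd^k).
\]
Thus $L_\omega$ is entire and of finite order. Equation~\eqref{eq:func} follows by passing to the limit. If $L_\omega$ were a polynomial, \eqref{eq:func} would force its degree to be at least $d^k$ for all $k$.
\end{proof}

\subsection{Rotating the limit function}

We call $\tilde\omega=(\tilde y_k)$ a \emph{companion} of $\omega$ if $\tilde y_0=y_0$ and the limits
\[
\alpha=\lim_{p\to\infty}\Lambda_p/\tilde\Lambda_p\in\C\setminus\{0\},\qquad
\beta=\lim_{p\to\infty}\Lambda_p(\tilde y_p-y_p)\in\C
\]
exist. If Lemma~\ref{lem:leaf} applies to $\omega$, the definition of $L_p$ then gives
\begin{equation}\label{eq:comp}
L_{\tilde\omega}(\zeta)=L_\omega(\alpha\zeta+\beta).
\end{equation}
So companions have the same limit function up to an affine change of variable. The next lemma shows that this change can involve a rotation. It combines the Poincar\'e function argument of~\cite{EvS} with the classical count of inverse branches \cite{Lyubich,FLM}.

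\begin{lem}\label{lem:T}
Suppose that $J$ lies in no line or circle, and let $n\neq0$ be an integer. There are $\delta>0$, a set $Y\subset\Omega$ with $\Pp(Y)>0$, and a measure preserving injection $T:Y\to\Omega$ with the following property. For almost every $\omega\in Y$, the orbit $T\omega$ is a companion of $\omega$ with $\beta\neq0$ and $|(\alpha/|\alpha|)^n-1|\geq\delta$.
\end{lem}

\begin{proof}
Choose a repelling periodic point $q$ that lies on no critical orbit. Let $s$, $\lambda$, and $P$ be its period, multiplier, and Poincar\'e function. Iterated preimages of $q$ under $\ite fs$ accumulate at $q$. Hence there is $\zeta_*\neq0$ with $P(\zeta_*)=q$, and $P'(\zeta_*)\neq0$ by the choice of $q$. So there is a univalent map $\psi$ near $0$ with $\psi(0)=\zeta_*$ and $P\circ\psi=P$.

The map $\psi$ is not affine. Otherwise $P$ would be invariant under both $\psi$ and $\zeta\mapsto\lambda\psi(\zeta/\lambda)$. It would then have the period $(\lambda-1)\zeta_*$, contrary to Proposition~\ref{prop:rigid}. Hence $(\psi')^n$ is locally univalent at some points of $P^{-1}(J)$ arbitrarily close to $0$. By Proposition~\ref{prop:rigid} it cannot be real on all of $P^{-1}(J)$ near such a point. Fix $\zeta_1\in P^{-1}(J)$ close to $0$ with $\psi'(\zeta_1)^n\notin\R$, and a small disc $D$ around $\zeta_1$. For $\ell=sj$ the formulas
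\[
F_1(P(\zeta))=P(\lambda^{-j}\zeta),\qquad F_2(P(\zeta))=P(\lambda^{-j}\psi(\zeta)),\qquad\zeta\in D,
\]
define two inverse branches of $\ite f\ell$ on $P(D)$. For large $j$ their images are disjoint. As $j\to\infty$ the images shrink to $q$, and $(F_2'/F_1')\circ P\to\psi'$ uniformly on $D$.

Let $B$ be a disc around $q$ that contains no critical value of $\ite f2$, and let $N_p$ be the number of univalent inverse branches of $\ite fp$ on $B$. Their images are disjoint, so at most $d-1$ of them contain a critical value of $f$. Thus $N_2=d^2$ and $N_{p+1}\geq d(N_p-d+1)$, which gives $N_p\geq d^p/2$.

Take $j$ large. Let $Y$ consist of all $\omega$ such that $y_0\in P(D)$, $y_\ell=F_1(y_0)$, and for each $p$ we have $y_{\ell+p}=G_p(y_\ell)$ with a univalent inverse branch $G_p$ of $\ite fp$ on $B$. Then $\Pp(Y)\geq m(P(D))d^{-\ell}/2>0$. Define $T\omega=\tilde\omega$ by $\tilde y_{\ell+p}=G_p(F_2(y_0))$. This map is injective. It preserves measure because, given $y_0$, all preimages of the same order are equally likely.

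The maps $H_p=(G_p-G_p(y_\ell))/G_p'(y_\ell)$ are univalent on $B$ and normalized at $y_\ell$, so they form a normal family. Every limit $H$ is univalent and satisfies $L_{\sigma^\ell\omega}\circ H=\id$ and $H(y_\ell)=0$. This determines $H$, so $H_p\to H$. Therefore $\tilde\omega$ is a companion of $\omega$ with
\[
\alpha=\frac{F_2'(y_0)}{F_1'(y_0)}\,H'(\tilde y_\ell),\qquad\beta=\Lambda_\ell H(\tilde y_\ell)\neq0 .
\]
By Koebe's distortion theorem, $H'(\tilde y_\ell)\to1$ as $j\to\infty$, uniformly in $\omega$. For small $D$ and large $j$, the number $\alpha$ is thus uniformly as close to $\psi'(\zeta_1)$ as we wish.
\end{proof}

Put $Y_k=\sigma^{-k}Y$ and $T_k=\sigma^{-k}T\sigma^k$ on $Y_k$. The map $T_k$ preserves measure and leaves $y_0,\dots,y_k$ unchanged. It sends $\omega$ to a companion whose constant $\alpha$ is that of the pair $\sigma^k\omega$, $T\sigma^k\omega$. The following argument is the usual one for essential values of cocycles.

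\begin{lem}\label{lem:zero}
In the setting of Lemma~\ref{lem:T}, let $\Psi\in L^2(\Pp)$ satisfy
\begin{equation}\label{eq:equiv}
\Psi\circ T_k=(\alpha/|\alpha|)^n\,\Psi\quad\text{almost everywhere on }Y_k
\end{equation}
for all $k$. Then $\Psi=0$.
\end{lem}

\begin{proof}
Let $\Psi_k$ be the conditional expectation of $\Psi$ given $y_0,\dots,y_k$. Then $\Psi_k\circ T_k=\Psi_k$ on $Y_k$, and so
\[
\delta\|\Psi\|_{L^2(Y_k)}\leq\|\Psi\circ T_k-\Psi\|_{L^2(Y_k)}\leq2\|\Psi-\Psi_k\|_{2}\to0 .
\]
By mixing, the left side tends to $\delta\,\Pp(Y)^{1/2}\|\Psi\|_2$.
\end{proof}

From now on $w$ has distribution $m$, $v$ is uniform on $\T$, and $\omega,w,v$ are independent.

\begin{lem}\label{lem:law}
Let $\Phi$ be a measurable map from $\Omega$ to a Polish space. Then $(\Phi,y_p)\to(\Phi,w)$ in distribution. If $J$ lies in no line or circle, then $(\Phi,y_p,\theta_p)\to(\Phi,w,v)$ in distribution.
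\end{lem}

\begin{proof}
The first claim is mixing. For the second it remains to show that $\xi(y_p)\theta_p^{-n}\to0$ weakly in $L^2(\Pp)$ for continuous $\xi$ and $n\neq0$. For companions, $\xi(\tilde y_p)-\xi(y_p)\to0$ and $\theta_p/\tilde\theta_p\to\alpha/|\alpha|$. So, for fixed $k$, the functions $\xi(y_p)\theta_p^{-n}$ satisfy~\eqref{eq:equiv} up to an error that tends to zero in $L^2(Y_k)$. Every weak limit point satisfies~\eqref{eq:equiv} exactly, and vanishes by Lemma~\ref{lem:zero}.
\end{proof}

\begin{rem}
For hyperbolic maps, Oh and Winter~\cite{OW} proved a much finer equidistribution theorem for the arguments of multipliers. We need only the qualitative statement above.
\end{rem}

\section{Capture by an Entire Vector Field}

We say that $x\in\C$ is \emph{captured} by $V\in\Oo$ if the solution of $\dot\zeta=V(\zeta)$, $\zeta(0)=x$, exists for all $t\geq0$ and converges to a zero $a$ of $V$ with $\re V'(a)<0$. Let $\Uu\subset\Oo$ be the set of fields that capture $0$. For $V\in\Uu$ we write $a_V$ for the limit of the trajectory of $0$.

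\subsection{Near the zeros}

Capture survives both perturbation and discretization.

\begin{lem}\label{lem:euler}
The set of pairs $(V,x)$ such that $x$ is captured by $V$ is open, and $a_V$ is continuous on $\Uu$. For every compact $\Kk\subset\Uu$ there are $\e,c,R>0$ with the following property. If $V\in\Kk$ and $0\leq h_k\leq\e$, then $|1+h_kV'(a_V)|\leq e^{-ch_k}$, and the sequence $\zeta_{k+1}=\zeta_k+h_kV(\zeta_k)$, $\zeta_0=0$, satisfies
\[
|\zeta_k-a_V|+|V(\zeta_k)|\leq R\exp\Big(-c\sum_{j<k}h_j\Big).
\]
\end{lem}

\begin{proof}
Let $V_0\in\Uu$ and $a=a_{V_0}$. There are $r,c,M>0$ such that every $V$ near $V_0$ has a zero $a'\in B(a,r/4)$ and satisfies $\re V'\leq-2c$ and $|V'|\leq M$ on $B(a,2r)$. On that disc $|1+hV'|\leq e^{-ch}$ for $0\leq h\leq2c/M^2$. Hence the flow and the Euler steps both contract $B(a',r)$ towards $a'$ at rate at least $c$.

The trajectory of $0$ under $V_0$ stays in $B(a,r/4)$ after some time $t_*$. Let $V$ be close to $V_0$, the initial point close to $0$, and $\e$ small. By Gronwall's inequality, the trajectory of $V$ and its Euler polygons stay within $r/4$ of this trajectory up to time $t_*+1$. After time $t_*$ they are therefore in $B(a',r)$. This proves all claims near $(V_0,0)$, with $a_V=a'$. Other initial points are handled by translation, and a finite cover of $\Kk$ gives uniform constants.
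\end{proof}

Next we consider all rotations $vE$, $v\in\T$, of a single field $E$. For polynomials, the following decomposition of the plane underlies the periodgon of Ch\'eritat, Klime\v s, and Rousseau~\cite{KR}.

Let $E$ be entire and not affine, with only simple zeros. Near a zero $a$ the field is linearizable. That is, there is a germ $\phi_a(s)=a+s+\cdots$ with $E'(a)s\phi_a'(s)=E(\phi_a(s))$. Let $B(0,r_a)$ be the largest disc to which it extends univalently. We have $r_a<\infty$, since otherwise $\phi_a$ and $E$ would be affine. Put
\[
U_a=\phi_a(B(0,r_a)),\qquad\Cc=\C\setminus\bigcup_aU_a .
\]
In the coordinate $s$, the trajectories of $vE$ in $U_a$ are the curves $s_0e^{vE'(a)t}$.

\begin{lem}\label{lem:core}
The domains $U_a$ are unbounded and pairwise disjoint. Moreover:
\begin{itemize}
\item[(i)] A trajectory of $vE$ that enters some $U_a$ from outside stays there and is captured. In particular, an arc of a trajectory with both endpoints in $\Cc$ lies in $\Cc$.
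\item[(ii)] $\oint\ud\zeta/E=0$ along every piecewise smooth closed curve in $\Cc$.
\item[(iii)] Suppose that $\re(vE'(a))\neq0$ for all zeros $a$. If $E(x)\neq0$ and $x$ is not captured by $vE$, then the trajectory of $x$ tends to infinity.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that $U_a$ is bounded. The flow $\Phi_\tau$ of $E$ is then defined and univalent on $U_a$ for small complex times $\tau$. For small $\delta>0$, the map $s\mapsto\Phi_{\delta/E'(a)}(\phi_a(e^{-\delta}s))$ extends $\phi_a$ univalently to a larger disc, a contradiction.

Let $x\in U_a\cap U_b$ with $E(x)\neq0$, and choose $v$ with $\re(vE'(a))=0$. The trajectory of $x$ is periodic, so it is the image of a centered circle under both $\phi_a$ and $\phi_b$. It encloses exactly one zero, and hence $a=b$.

(i) Suppose that a trajectory is in $U_a$ at some time. If $\re(vE'(a))\geq0$, it was in $U_a$ at all earlier times. Otherwise it remains in $U_a$ and converges to $a$.

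(ii) The set $U_a$ is connected, unbounded, and disjoint from the curve. So the winding number about each zero $a$ vanishes, and the residue theorem applies.

(iii) This is clear if the time of existence is finite. Otherwise the trajectory eventually stays in $\Cc$, by (i). Suppose that it has a finite accumulation point. This point lies in the closed set $\Cc$ and is not a zero. A primitive of $1/E$ maps a neighborhood of it onto a disc of diameter less than one. Any two points of this neighborhood are thus joined by a trajectory arc of some rotation of $E$, of duration less than one. Join in this way two visits of our trajectory at times that differ by more than one. By (i) we get a closed curve in $\Cc$, and it violates (ii).
\end{proof}

\subsection{Escape to infinity}

The next proposition is the central estimate. It bounds the set of bad directions for many initial points simultaneously.

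\begin{prop}\label{prop:angle}
Let $E$ be a transcendental entire function of finite order with only simple zeros. Suppose that for some $\gamma\in(0,1)$
\begin{equation}\label{eq:star}
\int_{|\zeta|>2}\frac{\ud A}{|E(\zeta)|^{\gamma}\,|\zeta|^2\log^2|\zeta|}<\infty .
\end{equation}
Let $Z$ be a countable set that contains no zero of $E$. Let $\Sigma$ be the set of $v\in\T$ for which some point of $Z$ is not captured by $vE$. Then $|\Sigma|<2\pi$.
\end{prop}

\begin{proof}
We may assume $|\Sigma|>0$, and we discard the countably many $v$ for which $\re(vE'(a))=0$ at some zero $a$. For $x\in Z$ let $\zeta_x(\tau)$ solve $\ud\zeta/\ud\tau=E(\zeta)$ with $\zeta_x(0)=x$, continued as far as possible along every ray. It is holomorphic on an open star-shaped domain, and $t\mapsto\zeta_x(tv)$ is the trajectory of $x$ under $vE$. We write $\ud\nu=t\,\ud t\,|\ud v|$ for area in the plane of $\tau=tv$.

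\emph{Step 1: Bundles of trajectories.} For almost every $v$ for which $x$ is not captured, its trajectory reaches $\Cc$. This is clear if $x\in\Cc$. If $x=\phi_a(s_0)$, then $\re(vE'(a))>0$, and the curve $s_0e^{vE'(a)t}$ meets the circle $|s|=r_a$ nontangentially. The point of intersection has argument
\[
\arg s_0+\log(r_a/|s_0|)\,\tan\arg(vE'(a)).
\]
This depends on $v$ with nonzero derivative, and a univalent function has finite nontangential limits almost everywhere~\cite{Pommerenke}. So for almost every such $v$ the trajectory reaches a point of $\partial U_a\subset\Cc$. By Lemma~\ref{lem:core}(i) it then stays in $\Cc$.

A \emph{bundle} is given by $x\in Z$, a time $t_0>0$, and a Borel set $S\subset\T$ with two properties. First, $\zeta_x$ is defined on the convex hull of $t_0S$. Second, for $v\in S$ the point $x$ is not captured by $vE$, and $\zeta_x(t_0v)\in\Cc$. The points of the bundle are the $\zeta_x(tv)$ with $t\geq t_0$ and $v\in S$. Using rational times and short rational arcs, we cover almost all of $\Sigma$ by the sets $S$ of countably many bundles.

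For $v,v'\in S$, the segment from $t_0v$ to $t_0v'$ is mapped by $\zeta_x$ to a trajectory arc with endpoints in $\Cc$. This arc lies in $\Cc$. So any two points $\zeta_x(\tau)$, $\zeta_x(\tau')$ of a bundle are joined by a curve in $\Cc$ along which $\int\ud\zeta/E=\tau'-\tau$. By Lemma~\ref{lem:core}(ii), the parametrization of a bundle by $\tau$ is injective. A change of variables gives
\begin{equation}\label{eq:area}
\int h(\zeta)\,|E(\zeta)|^2\,\ud\nu\leq\int_\C h\,\ud A
\end{equation}
for every Borel function $h\geq0$, where $\zeta=\zeta_x(\tau)$ and the left integral extends over the bundle.

Take $h=(|\zeta|\log|\zeta|)^{-2}$ for $|\zeta|>2$ and $h=0$ otherwise. The right side of~\eqref{eq:area} is finite. By the Cauchy--Schwarz inequality, almost every trajectory of the bundle has finite length in the metric $\sqrt h\,|\ud\zeta|$ during any bounded time. A path to infinity has infinite length. So almost every trajectory exists for all $t\geq0$. This is the argument of the Gross star theorem, as in~\cite{Langley}.

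\emph{Step 2: Separating the bundles.} Choose finitely many bundles whose direction sets are compact and pairwise disjoint, and whose trajectories exist for all $t\geq0$. From now on $S$ denotes the union of the direction sets. We can make $|S|$ as close to $|\Sigma|$ as we wish.

Consider two of these bundles, with initial points $x$ and $x'$. Any two coincidences $\zeta_{x}(\tau)=\zeta_{x'}(\tau')$ between them determine a closed curve in $\Cc$. By Lemma~\ref{lem:core}(ii), the difference $\tau-\tau'$ is the same for all coincidences. The directions of $\tau$ and $\tau'$ are a positive distance apart, so $|\tau|$ and $|\tau'|$ are bounded. Hence there is $t_1\geq1$ such that the bundles together define an injective map $\tau\mapsto\zeta$ on $\{tv:t\geq t_1,\ v\in S\}$. Inequality~\eqref{eq:area} holds on this whole set.

\emph{Step 3: Length and area.} Choose $R_0\geq2$ such that $|\zeta|\leq R_0$ at time $t_1$ for all $v\in S$. By Lemma~\ref{lem:core}(iii), every trajectory crosses the annulus $R_0<|\zeta|<R$ afterwards. Therefore
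\begin{equation}\label{eq:cross}
|S|\log\frac R{R_0}\leq\int_{R_0<|\zeta|<R}\frac{|E|}{t\,|\zeta|}\,\ud\nu .
\end{equation}
Put $t_R=R(\log R)^{2/\gamma}$ and split the domain of integration into three parts.

Where $|E|>|\zeta|^2$, the integrand is at most $|E|^2|\zeta|^{-3}$. By~\eqref{eq:area}, this part contributes $O(1)$ as $R\to\infty$.

Where $t>t_R$, we apply H\"older's inequality with the exponent $b=2-\gamma$ and its conjugate $b'>2$. By~\eqref{eq:area} and~\eqref{eq:star},
\[
\int_{R_0<|\zeta|<R}\Big|\frac E\zeta\Big|^{b}\ud\nu\leq\int_{R_0<|\zeta|<R}|E|^{-\gamma}|\zeta|^{\gamma-2}\,\ud A\leq CR^\gamma\log^2R=Ct_R^{\gamma}.
\]
On the other hand, $\big(\int_{t>t_R}t^{-b'}\ud\nu\big)^{1/b'}\leq Ct_R^{2/b'-1}=Ct_R^{-\gamma/b}$. So this part contributes $O(1)$ as well.

By the Cauchy--Schwarz inequality and~\eqref{eq:area}, the remaining part contributes at most
\[
\big(I(R)\,|S|\log t_R\big)^{1/2},\qquad\text{where}\quad I(R)=\int_{1<|\zeta|<R,\ |E|\leq|\zeta|^2}\frac{\ud A}{|\zeta|^2}.
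\]
Divide~\eqref{eq:cross} by $\log R$, let $R\to\infty$, and then let $|S|\to|\Sigma|$. We obtain
\begin{equation}\label{eq:density}
|\Sigma|\leq\liminf_{R\to\infty}\frac{I(R)}{\log R}.
\end{equation}

\emph{Step 4: The set where $E$ is large.} It is classical that finite order makes the right side of~\eqref{eq:density} smaller than $2\pi$, and we give a short proof. Let $M_j$ be the maximum of the subharmonic function $\log^+|E(\zeta)/\zeta^2|$ on $|\zeta|=2^j$. Since $E$ is transcendental, $M_j\to\infty$. So for $j\geq j_0$ we have $M_j>0$, and $M_j$ is also the maximum on $1\leq|\zeta|\leq2^j$. Let $I_j$ be the integral of $|\zeta|^{-2}\ud A$ over the part of the annulus $2^{j-1}<|\zeta|<2^{j+1}$ where $|E|>|\zeta|^2$. The mean value inequality on discs of radius $2^{j-1}$ gives
\[
M_j\leq\frac{16}{\pi}\,I_j\,M_{j+1}.
\]
As $E$ has finite order, $\log M_n=O(n)$. Multiplying these inequalities, we get $I_{j_0}\cdots I_{n-1}\geq C^{-n}$. By the inequality of arithmetic and geometric means, $I_{j_0}+\cdots+I_{n-1}\geq cn$ for some $c>0$ and all large $n$. Each point lies in at most two of the annuli. Hence $I(2^n)\leq2\pi n\log2-cn/2$, and~\eqref{eq:density} gives $|\Sigma|<2\pi$.
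\end{proof}

We now apply this bound to the rescaled control field.

\begin{prop}\label{prop:capture}
Let $u$ be admissible for $f$ and let $\eta>0$. There is a compact set $\Kk\subset\Uu$ such that $\Pp(V_p\in\Kk)\geq1-\eta$ for all large $p$.
\end{prop}

\begin{proof}
Suppose that random elements of $\Oo$ converge in distribution to a limit that lies almost surely in a given open set. By tightness and the portmanteau theorem, some compact subset of that open set then contains all late terms with probability at least $1-\eta$ each. We use this in the three cases of Definition~\ref{def:adm}.

(a) By~\eqref{eq:Vp} and Lemmas~\ref{lem:leaf} and~\ref{lem:law}, $V_p$ converges in distribution to $v(L_\omega-w)$. Let $\Sigma(\omega,w)$ be the set of $v$ for which some point of $L_\omega^{-1}(y_0)$ is not captured by $v(L_\omega-w)$. Since capture is an open condition, this defines an $F_\sigma$ set of triples $(L_\omega,w,v)$. So all sets and functions below are measurable.

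Fix $w$ and let $\tilde\omega$ be a companion of $\omega$. By~\eqref{eq:comp}, the map $\zeta\mapsto\alpha\zeta+\beta$ carries $L_{\tilde\omega}^{-1}(y_0)$ onto $L_\omega^{-1}(y_0)$. It carries the field $v(L_{\tilde\omega}-w)$ to $\alpha v(L_\omega-w)$. Hence
\[
\Sigma(\omega,w)=(\alpha/|\alpha|)\,\Sigma(\tilde\omega,w).
\]
For each $n\neq0$, the Fourier coefficient $\Psi(\omega)=\int_{\Sigma(\omega,w)}v^{-n}|\ud v|$ thus satisfies~\eqref{eq:equiv}. It vanishes almost surely by Lemma~\ref{lem:zero}. So $|\Sigma(\omega,w)|$ is almost surely either $0$ or $2\pi$.

Now fix a typical $\omega$. Almost every $w$ differs from $y_0$ and from the countably many critical values of $L_\omega$. By~\eqref{eq:holder} and Tonelli's theorem, $E=L_\omega-w$ satisfies~\eqref{eq:star} for almost every $w$. Proposition~\ref{prop:angle} therefore excludes the value $2\pi$, and $|\Sigma(\omega,w)|=0$. Since $0\in L_\omega^{-1}(y_0)$, the limit field lies in $\Uu$ almost surely.

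(b) Assume $J\subset\R$. Then $V_p=\pm(L_p-y_p-\zeta/\Lambda_p)$, and the expression in parentheses converges in distribution to $L_\omega-w$. It suffices to show that this limit lies in $\Uu\cap(-\Uu)$ almost surely. The function $L_\omega-w$ is real on $\R$, and almost surely it has only simple zeros and does not vanish at $0$. So we need only find a zero on each side of $0$.

Almost surely $J$ accumulates at $y_0$ from both sides. Choose $r>0$ such that $L_\omega$ is increasing on $[-r,r]$. There are open intervals $I^\pm$ that meet $J$ and whose closures lie in $L_\omega(\pm(0,r))$. By Poincar\'e recurrence, almost surely $L_{\sigma^k\omega}\to L_\omega$ along a subsequence. For large $k$ in this subsequence we have $I^\pm\subset L_{\sigma^k\omega}(\pm(0,r))$ and $\ite fk(I^\pm\cap J)=J$. Since $\Lambda_k$ is real, \eqref{eq:func} shows that $L_\omega$ takes every value in $J$ on both half-lines.

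(c) For $f=z^d$ we have $L_\omega(\zeta)=y_0e^{\zeta/y_0}$ and $\theta_p=y_0/y_p$. So $V_p$ converges in distribution to $uy_0(s-1)$, where $s=(y_0/w)e^{\zeta/y_0}$. The trajectory of $0$ satisfies $\dot s=us(s-1)$, that is,
\[
1-1/s=(1-w/y_0)\,e^{ut}.
\]
Since $\re u<0$, it converges to a zero at which the field has derivative $u$, unless $w/y_0=1-e^{-ut}$ for some $t\geq0$. Only finitely many points of $\T$ have this form.
\end{proof}

\section{An Adaptation Method for High Periods}

\subsection{Convergence time and exact period}

The rescaling~\eqref{eq:euler} suggests how to choose the control parameter. The last step below follows the local rule of~\cite{BTK}, which minimizes $|g_\mu'|$ at the current point.

\begin{alg}\label{alg}
Let a sign $u=\pm1$, a number $\e>0$, an integer $N$, and an initial condition $z_0$ be given.
\begin{description}
\item[\it Step 1] \emph{(Measure)}: Evaluate $\Lambda=(\ite fp)'(z_0)$.
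\item[\it Step 2] \emph{(Search)}: For $k<N$, iterate~\eqref{eq:PFC} with $\mu_k=u\e/|\Lambda|$.
\item[\it Step 3] \emph{(Accelerate)}: For $k\geq N$, iterate~\eqref{eq:PFC} with $\mu_k=-\re\big(1/X_p'(z_k)\big)$.
\end{description}
\end{alg}

Our main theorem covers this algorithm. It also covers every other adaptation rule that keeps the direction fixed and the parameter below $\e/|\Lambda|$.

\begin{thm}\label{thm:main}
Let $f$ be a polynomial of degree $d\geq2$, let $u$ be admissible for $f$, and let $\eta>0$. There are constants $\e,c,R>0$, $\rho\in(0,1)$, and integers $N,p_0$, depending only on $f$, $u$, and $\eta$, such that the following holds for all $p\geq p_0$. For every $z_0$ in a set $W_p\subset J$ with $m(W_p)\geq1-\eta$, the derivative $\Lambda=(\ite fp)'(z_0)$ is nonzero, and there is a repelling point $z^*$ of exact period $p$ with these properties.
\begin{itemize}
\item[(i)] For any parameters $\mu_k=uh_k/|\Lambda|$ with $0\leq h_k\leq\e$,
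\[
|\Lambda|\,|z_k-z^*|+|\ite fp(z_k)-z_k|\leq R\exp\Big(-c\sum_{j<k}h_j\Big).
\]
\item[(ii)] If $u=\pm1$, then Algorithm~\ref{alg} gives
\[
|\Lambda|\,|z_k-z^*|+|\ite fp(z_k)-z_k|\leq R\rho^k,\qquad
\limsup_{k\to\infty}|z_k-z^*|^{1/k}\leq\lambda_\infty(z^*).
\]
\end{itemize}
\end{thm}

\begin{proof}
Take $\Kk$ from Proposition~\ref{prop:capture}, applied with $\eta/3$, and take $\e,c,R$ from Lemma~\ref{lem:euler}. Let $W_p'$ be the set of $z_0\in J$ with $|\Lambda|\geq1$ and $V_p\in\Kk$. Since $\chi>0$, we have $m(W_p')\geq1-\eta/2$ for large $p$. For $z_0\in W_p'$, the point $z^*=z_0+a_{V_p}/\Lambda$ is fixed by $\ite fp$. The estimate in (i) is Lemma~\ref{lem:euler} in the coordinates~\eqref{eq:euler}. For $k=0$ it gives $|z_0-z^*|\leq R/|\Lambda|$.

Next we show that no single fixed point attracts much of $W_p'$. For $z_0\in W_p'$, the function $L(\zeta)=\ite fp(z_0+\zeta/\Lambda)$ has $L'(0)=1$. By~\eqref{eq:Vp} and the compactness of $\Kk$, it is bounded on $B(0,4R)$ independently of $z_0$ and $p$. By Jensen's formula, the equation $L(\zeta)=L(0)$ has at most $K$ solutions with $|\zeta|\leq2R$, where $K$ is independent of $z_0$ and $p$.

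Fix $y\in J$ and a fixed point $z^*$. Consider the points $z_0\in W_p'$ that satisfy $\ite fp(z_0)=y$ and lead to $z^*$. If there are any, choose one with the smallest $|\Lambda|$. All the others lie within $2R/|\Lambda|$ of it. So there are at most $K$ such points, and each is a simple preimage of $y$. By Proposition~\ref{prop:m},
\begin{equation}\label{eq:share}
m\{z_0\in W_p' : z_0\text{ leads to }z^*\}\leq Kd^{-p}.
\end{equation}
At most $2d^{p/2}$ points have a period that is a proper divisor of $p$. Remove from $W_p'$ the initial conditions that lead to them, and call the rest $W_p$. For large $p$ we have $m(W_p)\geq1-\eta$, and all points of exact period $p$ are repelling. This proves (i).

For (ii) write $V=V_p$, $a=a_V$, and $\kappa=V'(a)$. Since $X_p'(z_k)=u|\Lambda|V'(\zeta_k)$, Step~3 amounts to $h_k=-\re(1/V'(\zeta_k))$. By the compactness of $\Kk$, the number $\kappa$ ranges over a compact subset of the open left half-plane. Hence
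\[
|1-\kappa\re(1/\kappa)|=|\im\kappa|/|\kappa|=\lambda_\infty(z^*)\leq\rho_0
\]
for some $\rho_0<1$ that depends only on $\Kk$. By Taylor's formula there are $r,C>0$, also depending only on $\Kk$, such that Step~3 gives
\[
|\zeta_{k+1}-a|\leq\big(\lambda_\infty(z^*)+C|\zeta_k-a|\big)\,|\zeta_k-a|\qquad\text{if }|\zeta_k-a|\leq r.
\]
Decrease $r$ so that $\rho=\rho_0+Cr<1$, and choose $N$ with $Re^{-c\e N}\leq r$. By (i), $|\zeta_N-a|\leq r$. Both claims of (ii) follow after increasing $R$.
\end{proof}

By (ii), the residual falls below a tolerance $\delta$ after $O(1+\log(1/\delta))$ control steps, whatever the period. If only reliability matters, the parameter can be fixed in advance.

\begin{cor}\label{cor:const}
Let $u$ be admissible for $f$, let $\delta>0$, and let $0<t_p\leq e^{-(\chi+\delta)p}$. Then $\varphi_p(ut_p)\to1$ as $p\to\infty$.
\end{cor}

\begin{proof}
Fix $\eta$. By the ergodic theorem, $h=t_p|\Lambda|$ is at most $\e$ with probability tending to one. Apply Theorem~\ref{thm:main}(i) with $h_k=h$. The limit is attracting for $g_{ut_p}$ by Lemma~\ref{lem:euler}. Hence $\liminf\varphi_p(ut_p)\geq1-\eta$, and $\eta$ was arbitrary.
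\end{proof}

\subsection{A fixed period}

Bick, Timme, and Kolodziejski considered the limit $\mu\to0$ at a fixed period, and found that one third of the initial conditions can diverge. For Julia sets that lie in no line or circle, such a loss is impossible outside finitely many directions. In this statement the limit may be any attracting fixed point of $g_\mu$, including one of lower period.

\begin{thm}\label{thm:fixed}
Suppose that $J$ lies in no line or circle. Let $p\geq1$ and $u\in\T$ be such that $\re(u(\lambda-1))\neq0$ for the multiplier $\lambda$ of every fixed point of $\ite fp$. Then the $m$-measure of the union of the basins of the attracting fixed points of $g_{ut}$ in $\C$ tends to one as $t\to0^+$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:euler} and dominated convergence, it suffices to show that almost every point is captured by $uX_p$. By Lemma~\ref{lem:core}(iii), a point that is neither captured nor a zero tends to infinity. For a polynomial field of degree at least two, such points lie on finitely many trajectories, the separatrices of infinity~\cite{BD}. It remains to show that $m(\Gamma)=0$ for every compact smooth arc $\Gamma$.

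Take $Y$ and $T$ from Lemma~\ref{lem:T} with $n=1$, and write $\tilde\omega=T\omega$. For continuous $\xi$ we have $\xi(\tilde y_p)-\xi(y_p)\to0$ in $L^1(Y)$. The distributions of $y_p$ and $\tilde y_p$ under $\Pp|_Y$ are both bounded by $m$. By approximation, the same convergence holds when $\xi$ is the indicator function of $\Gamma$. By mixing, the probability that $\omega\in Y$ and $y_p,\tilde y_p\in\Gamma$ therefore tends to $\Pp(Y)m(\Gamma)$.

Let $e:\C\to\T$ be a continuous extension of the unit tangent of $\Gamma$, and let $\delta>0$. On the event above, $\tilde y_p-y_p=(\beta+o(1))/\Lambda_p$ is a short chord of $\Gamma$, and $\beta\neq0$. Up to an event of vanishing probability, this forces $|\im(\bar\beta\,\theta_p\,e(y_p))|\leq\delta|\beta|$. By Lemma~\ref{lem:law}, the limiting probability of this inequality is $O(\delta)$. Hence $m(\Gamma)=0$.
\end{proof}

\section{High Periods of the Logistic Map}

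As an example, consider $\ell_r(z)=rz(1-z)$ with complex $r\neq0$. It is affinely conjugate to $z^2+c$ with $c=r(2-r)/4$, and hence to $z^2$ exactly when $r=2$. For $r\neq2$, both signs are admissible. If in addition $c$ lies in the Mandelbrot set, then $\chi=\log2$. For any $\delta>0$, Corollary~\ref{cor:const} then gives
\[
\varphi_p(\mu^{(p)})\to1\qquad\text{for all real }\mu^{(p)}\text{ with }0<|\mu^{(p)}|\leq2^{-(1+\delta)p}.
\]
This includes $r=4$. The loss of one third found in~\cite{BTK} for negative $\mu$ and $p=1$ thus disappears at high periods.

The excluded case is a true exception.

\begin{prop}\label{prop:exception}
Let $f=z^d$. Then $\varphi_p(\mu)=0$ for all $p$ and all $\mu$ with $\re\mu\geq0$. If $0<\mu<1$, almost every initial condition converges to the fixed point $0$.
\end{prop}

\begin{proof}
A repelling fixed point of $\ite fp$ has multiplier $1+\mu(d^p-1)$ for $g_\mu$, which has modulus at least one. Now let $0<\mu<1$. If $|z_0|=1$ and $z_0$ is not fixed by $\ite fp$, then $|g_\mu(z_0)|<1$ by strict convexity of the disc. For $|z|<1$ we have $|g_\mu(z)|\leq(1-\mu+\mu|z|)\,|z|$, so the orbit converges to $0$.
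\end{proof}

For $0<|r-2|<1$, the Julia set still bounds the basin of an attracting fixed point, and this point remains attracting for $g_\mu$ when $0<\mu<1$. Under the parameters of Corollary~\ref{cor:const} it nevertheless attracts a vanishing share of the initial conditions. The limiting reliability for positive $\mu$ therefore jumps from one to zero at $r=2$.

\begin{rem}
For $z^d$ the limit field is, in a suitable coordinate, a rotation of $e^\zeta-1$. This function satisfies the hypotheses of Proposition~\ref{prop:angle}, and half of all directions capture nothing. So the length--area estimate alone cannot give measure zero, and the rotations from Lemma~\ref{lem:T} are needed.
\end{rem}

\section{Discussion}

We have shown that PFC with a small real parameter is reliable at high periods on every polynomial Julia set, apart from $z^d$ with positive $\mu$. The trajectory typically stops at a distance of order $1/|(\ite fp)'(z_0)|$ from its initial condition. One measurement of this derivative is enough to make the number of control steps independent of the period, although each step still requires $p$ evaluations of $f$. Bick, Timme, and Kolodziejski~\cite{BTK} suggested that the divisors of the period are harmless because the number of periodic orbits grows exponentially. Estimate~\eqref{eq:share} confirms this in our setting.

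The results have limitations. The zero--one law gives no explicit values for $\e$, $N$, or $p_0$, and it would be useful to know how they depend on the required reliability. The initial distribution is the equilibrium measure of the Julia set. For a real polynomial this usually differs from the physical measure of an attractor in the interval.

Finally, the proof uses that the control field is holomorphic and has no poles. This is what makes the domains $U_a$ unbounded and rules out limit cycles. Rational maps and H\'enon maps lack this structure, and determining the limiting reliability of PFC for them remains open.

\end{document}
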